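\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\dpw}{\mathrm{dpw}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Reach}{\mathit{Reach}}

\title{The Exact Structural Budget for Slow Sequential Control of
  Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{From Feedback Vertex Sets to Directed Pathwidth}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A Boolean network can be sent to any of its stable states by
  freezing a feedback vertex set of its interaction graph $G$, and no
  smaller set works for all networks on $G$. Such sets are often too
  large to act upon. Sequential control offers a way out, by applying
  several smaller interventions one after another. We determine how
  small they can be. Suppose that each control is kept until the
  controlled network reaches an attractor. Then the least number of
  simultaneously frozen variables which guarantees reaching any stable
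  state of any network on $G$ equals a layout parameter $w(G)$, which
  is the directed pathwidth of $G$ or one more. This threshold is the
  same for every update mode and for the most permissive semantics. It
  also holds for all asynchronous attractors, and for asymptotically
  stable equilibria of production--degradation differential equations
  when controls have a minimum duration. It is attained by one
  schedule of at most $n$ controls, where $n$ is the number of
  variables, and the frozen sets depend on $G$ alone. We also treat
  synchronous networks whose control may change at every step. There
  the threshold is at least $w(G)^2/(256n)$, and this bound is optimal
  up to the constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean networks are a standard model of gene regulation, and freezing
a variable is the standard model of a knock-out, an over-expression or
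a drug. The interaction graph of a biological network is usually known
much better than its update functions or its timing. This explains the
interest of \emph{structural} control, in which the variables to act
upon are chosen from the graph alone. Its central theorem says that
acting on a feedback vertex set is sufficient, and in the worst case
necessary. For Boolean networks this goes back to Robert's theorem on
acyclic graphs~\cite{Robert}. For differential equations it is due to
Fiedler, Mochizuki, Kurosawa and Saito~\cite{FMKS,MFKS}, and it was
developed further in~\cite{ZYA}. Its known drawback is that feedback
vertex sets of biological networks tend to be larger than what can be
manipulated~\cite{NZA}.

Sequential control replaces one intervention by a series of
interventions. Examples and inference algorithms show that it can
reduce the number of perturbations~\cite{Mandon,PID,SuPang}. Alhazov,
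Ferrari-Dominguez, Freund, Glade and Ivanov~\cite{AFFGI} name this
reduction as a main reason to study the subject. They formalize
sequential controllability for arbitrary update modes and for
restricted sets of controls, let the controller run on a different
time scale from the network, and prove that the decision problem is
PSPACE-complete. They also propose to study sequential control under
the most permissive semantics. These works do not tell how much
sequencing can save, or on which graphs.

Our goal is to answer this question with a sequential counterpart of
the feedback vertex set theorem. The \emph{budget} of a control
sequence is the largest number of variables it freezes at the same
time. Control is \emph{slow} if each control is kept until the
controlled network is in an attractor. Let $G$ have $n$ vertices and
feedback vertex number $\tau(G)$. We work with a layout parameter
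$w(G)$, which equals the directed pathwidth of $G$ or exceeds it by
one, and we prove the following.
\begin{enumerate}\setlength\itemsep{1mm}
\item Under slow control, the least budget which guarantees reaching
  every stable state of every network on $G$ is exactly $w(G)$. This
  holds for every update mode and for the most permissive semantics.
  Trap spaces and asynchronous attractors can be targets as well. One
  schedule of $n$ sets serves all networks on $G$ and all starting
  states (Theorem~\ref{thm:main}).
\item With a budget $k>2w(G)$, a slow sequence of
  $\lceil\tau(G)/(k-2w(G))\rceil$ controls suffices, while
  $\tau(G)/k$ controls are necessary in the worst case
  (Theorem~\ref{thm:short}).
\item The threshold has an exact version for signed graphs and stable
  target states (Theorem~\ref{thm:signs}). It is again $w(G)$ for
  asymptotically stable equilibria of production--degradation
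  equations, when controls have a minimum duration
  (Theorem~\ref{thm:ode}).
\item If the network is synchronous and the control may change at
  every step, the threshold lies between $w(G)^2/(256n)$ and $w(G)$.
  The lower bound is optimal up to the constant
  (Theorem~\ref{thm:clock}).
\end{enumerate}
For example, if every variable regulates itself, then $\tau(G)=n$.
A slow sequence nevertheless needs only $O(\sqrt n)$ simultaneous
interventions if $G$ is planar, and $O(\log n)$ if $G$ has bounded
treewidth.

The proofs connect control with graph searching, from which we borrow
several ideas. Directed pathwidth is known to describe the search for
a fast invisible fugitive~\cite{Barat,YangCao}, and our
Lemma~\ref{lem:uncross} adapts the uncrossing method of Bienstock and
Seymour~\cite{BS}. Control at every step corresponds to the directed
Hunters and Rabbit game of Ben-Ameur and Maddaloni~\cite{BM24,BM25}.
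They show that $\dpw(G)+1$ hunters suffice and that \emph{monotone}
strategies need $\dpw(G)$ hunters. Our lower bound in
Theorem~\ref{thm:clock} holds for all strategies. Curing the vertices
of a graph along an ordering of small cutwidth has been used for one
specific stochastic process, the SIS epidemic~\cite{DOT}. We are not
aware of an earlier width characterization for the control of
arbitrary dynamics on a given graph.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the
definitions. Section~\ref{sec:relays} introduces our schedules, called
relays, and Section~\ref{sec:upper} shows that they control every
network. Section~\ref{sec:lower} proves that they are optimal.
Section~\ref{sec:ext} deals with the length of sequences, with signs
and with differential equations. Section~\ref{sec:clock} treats
control at every step, and Section~\ref{sec:conclusion} discusses
consequences and limits.

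\section{Preliminaries}
\label{sec:prelim}

Throughout, $X$ is a set of $n\geq1$ variables. A state is an element
of $\{0,1\}^X$. When convenient, we identify it with the set of its
variables equal to~1.

\subsection{Digraphs}
Let $G$ be a digraph on $X$. Loops are allowed and count as cycles.
Walks, paths and cycles are directed. We write $N^-(v)$ for the set of
in-neighbours of $v$, and $N^+(S)$ for the set of vertices having an
in-neighbour in $S$. A feedback vertex set is a set meeting every
cycle, and $\tau(G)$ is the least size of such a set. For
$S,T\subseteq X$ let
\[
  \partial(S,T)=\{v\in T\mid N^-(v)\not\subseteq S\},
  \qquad c(S,T)=|\partial(S,T)|.
\]
Note that $c(S,T)$ is nondecreasing in $T$. Given an ordering
$v_1,\dots,v_n$ of $X$, we write $S_i=\{v_1,\dots,v_i\}$, with
$S_0=\emptyset$. The directed pathwidth $\dpw(G)$ is the minimum of
$\max_i c(S_i,S_i)$ over all orderings. This is its vertex separation
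form~\cite{YangCao}.

\subsection{Boolean Networks}
A Boolean network \emph{on} $G$ is a map
$F=(f_v)_{v\in X}:\{0,1\}^X\to\{0,1\}^X$ in which every $f_v$ depends
only on the variables in $N^-(v)$. Updating a set $m\subseteq X$ in a
state $s$ replaces $s_v$ by $f_v(s)$ for all $v\in m$ at once. As
in~\cite{AFFGI}, a \emph{mode} is a family $M\subseteq2^X$, and a
transition updates some $m\in M$. We always assume that every variable
belongs to some $m\in M$. The synchronous mode is $\{X\}$, and the
asynchronous mode consists of all singletons.

An \emph{attractor} is a terminal strongly connected component of the
transition graph. A \emph{stable state} is a fixed point of $F$. A
\emph{trap space} is a nonempty subcube $A$ with $F(A)\subseteq A$.

The \emph{most permissive semantics}~\cite{PKCH} gives another
reachability relation on Boolean states. We need only three of its
properties, all from~\cite{PKCH}: it contains the asynchronous
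transitions, it never leaves a trap space, and its attractors are
exactly the minimal trap spaces. By a \emph{semantics} we mean either
a mode or the most permissive semantics.

Under a mode $M$, a \emph{target} is a nonempty set of states which is
preserved by updating any subset of any $m\in M$. Under the most
permissive semantics, a target is a trap space. Thus stable states and
trap spaces are always targets, and so are all attractors under the
asynchronous mode and under the most permissive semantics.

\subsection{Sequential Controllability}
A \emph{control} is a partial assignment $\mu:C\to\{0,1\}$ with
$C\subseteq X$. The network $F_\mu$ is obtained from $F$ by replacing
$f_v$ with the constant $\mu(v)$ for all $v\in C$. These are the
freeze controls of~\cite{AFFGI,PID}. Note that a frozen variable takes
its new value only when it is updated. For a state $a$, we write $a|C$
for the control which freezes $C$ to the values given by~$a$.

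An \emph{evolution} under a sequence $(\mu_1,\dots,\mu_\ell)$ is a
concatenation of finite trajectories of
$F_{\mu_1},\dots,F_{\mu_\ell}$, called its \emph{phases}. It is
\emph{slow} if, for each $j$, phase $j$ ends in an attractor of
$F_{\mu_j}$. Slow evolutions exist from every state. The sequence
\emph{drives} $s$ to $A$ if \emph{every} slow evolution from $s$ ends
in $A$. If $A$ is a target, the network then stays in $A$ once the
last control is lifted. The \emph{budget} of a sequence is the largest
number of variables frozen by one of its controls.

\begin{remark}
  In the CoFaSe problem of~\cite{AFFGI,PID}, the control of a
  synchronous network may change at any step. This case is treated in
  Section~\ref{sec:clock}. Under the ConEvs semantics of~\cite{PID},
  the control may change only at stable states. Slow control extends
  ConEvs to networks which may oscillate, and we compare the two in
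  Remark~\ref{rem:conevs}. \qed
\end{remark}

\section{Relays}
\label{sec:relays}

Our schedules correct the variables one by one. A corrected variable
is kept frozen only while one of its regulators remains uncorrected.

\begin{definition}
  A \emph{relay} of $G$ is an ordering $v_1,\dots,v_n$ of $X$ together
  with sets $D_1,\dots,D_n\subseteq X$ such that
  \begin{description}
  \item[(R1)] $\partial(S_{i-1},S_i)\subseteq D_i$ for
    $1\leq i\leq n$,
  \item[(R2)] $D_i\cap S_{i-1}\subseteq D_{i-1}$ for $2\leq i\leq n$.
  \end{description}
  Its \emph{width} is $\max_i|D_i|$, and $w(G)$ is the least width of
  a relay of~$G$.
\end{definition}

For every ordering, the sets $D_i=\partial(S_{i-1},S_i)$ satisfy (R2).
We call this relay \emph{canonical}. It follows that
\[
  w(G)=\min_{v_1,\dots,v_n}\ \max_{1\leq i\leq n} c(S_{i-1},S_i).
\]
Since $c(S_i,S_i)\leq c(S_{i-1},S_i)\leq c(S_{i-1},S_{i-1})+1$, we
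have
\begin{equation}\label{eq:dpw}
  \dpw(G)\leq w(G)\leq\dpw(G)+1.
\end{equation}
The parameter $w$ is essentially the monotone cop number
of~\cite{BM24}, where the same inequalities appear.

\begin{example}
  List a feedback vertex set $I$ first, and then the other vertices in
  topological order. Setting $D_i=I$ for all $i$ gives a relay. Hence
  $w(G)\leq\tau(G)$, and feedback vertex set control is the case of a
  constant relay. \qed
\end{example}

\begin{example}
  Let $G$ be the chain
  $v_1\leftrightarrow v_2\leftrightarrow\dots\leftrightarrow v_n$ with
  a loop at every vertex. Then $\tau(G)=n$, while the canonical relay
  \[
    \{v_1\},\ \{v_1,v_2\},\ \{v_2,v_3\},\ \dots,\ \{v_{n-1},v_n\}
  \]
  has width~2. For the $p\times p$ grid with loops and with arcs in
  both directions, $\tau(G)=p^2$, and the row-by-row ordering gives a
  relay of width at most $p+1$. \qed
\end{example}

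\section{Relays Control All Boolean Networks}
\label{sec:upper}

When the target is a complex attractor, corrected variables may keep
changing after their release. The invariant is therefore not that they
keep given values, but that they can be completed to a state of the
target.

\begin{lemma}\label{lem:upper}
  Take a relay of $G$, a network $F$ on $G$, a semantics, a target $A$
  and a state $a\in A$. Then $(a|D_1,\dots,a|D_n)$ drives every state
  to~$A$.
\end{lemma}

\begin{proof}
  \emph{Modes.} We prove more: every evolution in which, for each $i$,
  the variable $v_i$ is updated at least once during phase $i$ ends in
  $A$. This implies the claim. Indeed, a phase ending in an attractor
  can be prolonged by updating a set containing $v_i$ and then
  returning to the same state.

  Along such an evolution we maintain a set $S$. It equals $S_{i-1}$
  at the start of phase $i$, and becomes $S_i$ at the first update of
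  $v_i$ in this phase. For the current state $s$, let $\hat s$ be the
  state equal to $s$ on $S$ and to $a$ elsewhere. We show that
  throughout phase~$i$
  \begin{equation}\label{eq:inv}
    \hat s\in A
    \qquad\text{and}\qquad
    s_v=a_v\ \text{ for all }v\in S\cap D_i.
  \end{equation}
  Initially $S=\emptyset$ and $\hat s=a$, so (\ref{eq:inv}) holds. By
  (R2), it is preserved when the control changes.

  Consider a transition $s\to s'$ of phase $i$ which updates $m\in M$.
  Let $S'$ be the new value of $S$, and put
  $m'=(m\cap S')\setminus D_i$. We compare $\hat s'$ with $\hat s$.
  \begin{itemize}
  \item If $v\in m'$, then $N^-(v)\subseteq S_{i-1}\subseteq S$ by
    (R1), so $\hat s'_v=f_v(s)=f_v(\hat s)$.
  \item If $v\in S'\cap D_i$, then either $v\in S$ and it keeps the
    value $a_v$, or $v=v_i$ and it has just been updated to $a_v$. In
    both cases $s'_v=\hat s'_v=a_v=\hat s_v$.
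  \item Any other variable either lies outside $S'$, or lies in $S$
    and is not updated. So $\hat s'_v=\hat s_v$.
  \end{itemize}
  Thus $\hat s'$ is obtained from $\hat s$ by updating $m'\subseteq m$
  in the uncontrolled network $F$. Since $A$ is a target,
  (\ref{eq:inv}) is preserved. At the end $S=X$, so $s=\hat s\in A$.

  \medskip\noindent
  \emph{Most permissive semantics.} Let $P$ be the set of variables
  fixed in the trap space $A$, and let $Q_i$ be the subcube of states
  agreeing with $a$ on $S_i\cap P$. Take $s\in Q_{i-1}$ and
  $v\in S_i\cap P$. Either $v$ is frozen to $a_v$, or $f_v$ reads only
  variables of $S_{i-1}$. In the second case $s$ agrees on these
  variables with a state of $A$, so $f_v(s)=a_v$. Hence
  \[
    F_{a|D_i}(Q_{i-1})\subseteq Q_i\subseteq Q_{i-1},
  \]
  and both subcubes are trap spaces of $F_{a|D_i}$. If phase $i$
  starts in $Q_{i-1}$, it ends in a state $s\in Q_{i-1}$ which lies in
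  a minimal trap space $B$. The set $B\cap Q_i$ contains
  $F_{a|D_i}(s)$, so it is a trap space, and $B\subseteq Q_i$ by
  minimality. Since $Q_0$ is the whole state space and $Q_n=A$, the
  claim follows. \qed
\end{proof}

\section{Relays Are Optimal}
\label{sec:lower}

An arbitrary control sequence may be very long, may give up progress,
and may freeze variables to values other than those of the target. We
show that for one particular network none of this helps. Let $\OR_G$
be the network
\[
  f_v(s)=\bigvee_{u\in N^-(v)}s_u,
\]
where an empty disjunction is 0. Let $\omega$ be the set of vertices
reachable from a cycle of $G$. Both $\omega$ and the all-zero state
$\mathbf 0$ are stable states of $\OR_G$.

\subsection{Persistence of Activity}
For $W,C\subseteq X$ we define three sets.
\begin{itemize}
\item $\Reach(W,C)$ consists of the last vertices of the walks which
  start in $W$ and avoid $C$ after their first vertex. It
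  contains~$W$.
\item $\Gamma(W,C)$ consists of the vertices reachable in $G-C$ from a
  cycle contained in $W\setminus C$.
\item $\Lambda(W,C)=\Gamma(\Reach(W,C),C)$.
\end{itemize}
We have $\Lambda(W,C)\subseteq\Reach(W,C)\setminus C$, and every
vertex of $\Gamma(W,C)$ has an in-neighbour in $\Gamma(W,C)$. To a
sequence of sets $(C_1,\dots,C_\ell)$ we associate
\[
  W_0=\omega=\Lambda(X,\emptyset),\qquad W_j=\Lambda(W_{j-1},C_j).
\]
The sequence is \emph{clearing} if $W_\ell=\emptyset$.

\begin{lemma}\label{lem:persist}
  Fix a semantics, and let $\mu_1,\dots,\mu_\ell$ freeze the sets
  $C_1,\dots,C_\ell$. If this sequence drives $\OR_G$ from $\omega$ to
  $\mathbf 0$, then $(C_1,\dots,C_\ell)$ is clearing.
\end{lemma}

\begin{proof}
  \emph{Modes.} We show by induction on $j$ that, for every
  $v\in W_j$, some slow evolution from $\omega$ under
  $(\mu_1,\dots,\mu_j)$ ends with $v$ equal to 1. The case $j=0$ is
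  clear.

  If a variable equal to 1 has an arc to an unfrozen variable $x$,
  then updating any $m\ni x$ sets $x$ to 1. In phase $j$, a 1 can
  therefore be carried along any walk which avoids $C_j$ after its
  first vertex. Now let $v\in W_j$. It is reachable in $G-C_j$ from a
  cycle $K\subseteq\Reach(W_{j-1},C_j)\setminus C_j$. By induction, we
  can start phase $j$ with a 1 on a suitable vertex of $W_{j-1}$, and
  carry it to $K$. Call the resulting state~$s$.

  We claim that from $s$ we can reach a state after which $K$ always
  contains a 1, whatever happens in the rest of the phase. Write
  $K=(x_q)_{q\in\mathbb Z_p}$, with arcs $x_q\to x_{q+1}$. A state has
  a \emph{block} of length $b\leq p$ at $q$ if $x_q,\dots,x_{q+b-1}$
  are all equal to 1. Let $b\geq1$ be the largest length of a block in
  a state reachable from $s$. A block of length $p$ persists forever,
  so assume $b<p$.

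  Suppose that a state with a block of length $b$ at $q$ is updated by
  $m\in M$. Then $x_{q+1},\dots,x_{q+b-1}$ remain 1. Moreover $x_q$
  remains 1 if $x_q\notin m$, and $x_{q+b}$ becomes 1 if
  $x_{q+b}\in m$. Choosing $m\ni x_{q+b}$ moves the block to $q+1$, so
  blocks of length $b$ are reachable at all positions. By maximality
  of $b$,
  \[
    x_{q+b}\in m\implies x_q\in m
    \qquad\text{for all }q\in\mathbb Z_p\text{ and }m\in M.
  \]
  Translation by $b$ is a permutation of the finite set $\mathbb Z_p$,
  so the converse implication holds too. Hence every update either
  keeps a block of length $b$ in place or moves it forward. This
  proves the claim.

  From a state with such a block, continue to an attractor. The cycle
  $K$ still contains a 1, which we carry to $v$. The final state is
  still in the attractor, and the induction is complete.

  \medskip\noindent
  \emph{Most permissive semantics.} Suppose that all of $W_{j-1}$ is 1
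  at the start of phase $j$. Asynchronous updates of unfrozen
  variables can set all of $\Reach(W_{j-1},C_j)$ to 1, and in
  particular all of $W_j$. The states equal to 1 on $W_j$ form a trap
  space of the controlled network, so the phase can end with all of
  $W_j$ equal to~1.

  In both cases, $W_\ell\neq\emptyset$ yields a slow evolution which
  does not end in~$\mathbf 0$. \qed
\end{proof}

\subsection{From Clearing Sequences to Relays}
The function $c$ is submodular on pairs of sets:
\begin{equation}\label{eq:submod}
  c(S\cap S',T\cap T')+c(S\cup S',T\cup T')\leq c(S,T)+c(S',T').
\end{equation}
To see this, count the contribution of one vertex $v$. If
$v\in\partial(S\cup S',T\cup T')$, then $N^-(v)$ is contained in none
of the four first arguments. So $v$ contributes $[v\in T]+[v\in T']$
to both sides. Otherwise $v$ contributes at most 1 to the left side.
If it does contribute, then $v\in T\cap T'$ and one of $S,S'$ does not
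contain $N^-(v)$, so $v$ contributes to the right side too.

Fix $k\geq0$. Call a set \emph{accessible} if it has an ordering whose
prefixes $S_i$ satisfy $c(S_{i-1},S_i)\leq k$ for all $i$. Call a set
\emph{covered} if it is contained in an accessible set. The empty set
is covered, and $X$ is covered if and only if $w(G)\leq k$.

\begin{lemma}\label{lem:uncross}
  If $P$ is covered and $c(P,P\cup\{u\})\leq k$, then $P\cup\{u\}$ is
  covered.
\end{lemma}

\begin{proof}
  Let $Q\supseteq P$ be accessible, with prefixes $S_i$. Among the
  sets $U$ with $P\subseteq U\subseteq Q$, choose one minimizing
  $c(U,U)$. For every $i$,
  \[
    c(S_{i-1}\cup U,S_i\cup U)\geq c(S_{i-1}\cup U,S_{i-1}\cup U)
    \geq c(U,U).
  \]
  Applying (\ref{eq:submod}) to the pairs $(S_{i-1},S_i)$ and $(U,U)$
  gives $c(S_{i-1}\cap U,S_i\cap U)\leq k$. The sets $S_i\cap U$ grow
  from $\emptyset$ to $U$ by at most one element at a time, so $U$ is
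  accessible. If $u\in U$, we are done. Otherwise apply
  (\ref{eq:submod}) to $(P,P\cup\{u\})$ and $(U,U)$:
  \[
    c(U,U\cup\{u\})\leq c(P,P\cup\{u\})+c(U,U)-c(P,P)\leq k.
  \]
  So $U\cup\{u\}$ is accessible, and it contains $P\cup\{u\}$. \qed
\end{proof}

\begin{lemma}\label{lem:clearing}
  If there is a clearing sequence whose sets have size at most $k$,
  then $w(G)\leq k$.
\end{lemma}

\begin{proof}
  We show that if $X\setminus W$ is covered and $|C|\leq k$, then
  $X\setminus\Lambda(W,C)$ is covered. Applying this first to
  $(X,\emptyset)$ and then along the clearing sequence proves that $X$
  is covered.

  Put $R=\Reach(W,C)$, $\Lambda=\Lambda(W,C)$ and
  $E=R\setminus(C\cup\Lambda)$. The set $X\setminus R$ is covered,
  because it is contained in $X\setminus W$. By the definition of
  $\Lambda$, the set $E$ contains no cycle and receives no arc from
  $\Lambda$. Starting from $X\setminus R$, add the vertices of
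  $R\cap C$ one by one, and then those of $E$ in topological order.
  The final set is $X\setminus\Lambda$.

  Consider one addition, from $P$ to $P\cup\{u\}$, and a vertex
  $v\in(P\cup\{u\})\setminus C$. If $v\notin R$, then $v$ has no
  in-neighbour in $R$. If $v\in E$, then all its in-neighbours were
  present before $v$ was added. In both cases $N^-(v)\subseteq P$.
  Thus $\partial(P,P\cup\{u\})\subseteq C$, and
  Lemma~\ref{lem:uncross} applies to every addition. \qed
\end{proof}

\subsection{The Threshold}
Lemmas~\ref{lem:upper}, \ref{lem:persist} and~\ref{lem:clearing}
combine into our main result.

\begin{theorem}\label{thm:main}
  Let $G$ be a digraph on $n$ vertices and let $k\geq0$. Fix any mode,
  or the most permissive semantics. Under slow control, the following
  are equivalent.
  \begin{enumerate}
  \item $w(G)\leq k$.
  \item There are sets $D_1,\dots,D_n$ of size at most $k$ such that,
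    for every network on $G$, every target $A$ and every $a\in A$, the
    sequence $(a|D_1,\dots,a|D_n)$ drives all states to~$A$.
  \item For every network on $G$ and any two of its stable states,
    some sequence of budget at most $k$ drives the first to the
    second.
  \item Some sequence of budget at most $k$ drives $\OR_G$ from
    $\omega$ to~$\mathbf 0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:upper} gives $(1)\Rightarrow(2)$. The implications
  $(2)\Rightarrow(3)\Rightarrow(4)$ are immediate.
  Lemmas~\ref{lem:persist} and~\ref{lem:clearing} give
  $(4)\Rightarrow(1)$. \qed
\end{proof}

\begin{remark}
  Inequality (\ref{eq:submod}) was proved vertex by vertex. The
  theorem and its proof therefore remain valid when the variables have
  nonnegative costs and all sizes, including $c$, are total costs.
  A variable which cannot be controlled is given a cost larger
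  than~$k$. \qed
\end{remark}

Controllability is defined in~\cite{AFFGI} by the existence of one
successful trajectory, whereas we ask for a guarantee. Under slow
control this changes the threshold by a factor of at most two. The
same bound then applies to controllers which observe the state between
phases.

\begin{proposition}\label{prop:luck}
  Fix a mode. If \emph{some} slow evolution of $\OR_G$ under a
  sequence of budget $k$ leads from $\omega$ to $\mathbf 0$, then
  $w(G)\leq2k$.
\end{proposition}

\begin{proof}
  Let $C_1,\dots,C_\ell$ be the frozen sets. Put $C_0=\emptyset$,
  $Z_0=\omega$ and $Z_j=\Gamma(Z_{j-1},C_j)$. We show by induction
  that all of $Z_j$ is 1 at the end of phase~$j$.

  Call a set of unfrozen variables self-sustaining if each of its
  elements has an in-neighbour in it. Once such a set is all 1, it
  stays so for the rest of the phase. The union of the cycles
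  contained in $Z_{j-1}\setminus C_j$ is self-sustaining, so it is
  still 1 in the final state $s$ of phase $j$. By further updates we
  can enlarge it, one vertex at a time, until the self-sustaining set
  $Z_j$ is all 1. Since $s$ is in an attractor, we can then return to
  $s$. So $Z_j$ is all 1 in~$s$.

  It follows that $Z_\ell=\emptyset$. Now let
  $C'_j=C_{j-1}\cup C_j$. Since
  $N^+(Z_{j-1})\subseteq Z_{j-1}\cup C_{j-1}$, every
  $W\subseteq Z_{j-1}$ satisfies $\Reach(W,C'_j)\subseteq Z_{j-1}$,
  and hence $\Lambda(W,C'_j)\subseteq Z_j$. So
  $(C'_1,\dots,C'_\ell)$ is clearing, and Lemma~\ref{lem:clearing}
  applies. \qed
\end{proof}

The factor two is attained. The complete digraph with loops on $2k$
vertices has $w=2k$. Under the asynchronous mode, freezing one half
and then the other succeeds if the newly frozen variables happen to be
updated first.

\begin{remark}\label{rem:conevs}
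  Under the synchronous ConEvs semantics, the least budget which takes
  $\OR_G$ from $\omega$ to $\mathbf 0$ is exactly $w(G)$. Indeed, if
  all phases of a synchronous evolution end in stable states, then
  every slow evolution under the same controls passes through these
  states, and Theorem~\ref{thm:main} applies. Conversely, a canonical
  relay releases only variables whose regulators are all 0. Each phase
  thus starts in a state $s$ with $F_\mu(s)\leq s$ and, $F_\mu$ being
  monotone, decreases to a stable state.

  For asynchronous networks without negative cycles, all attractors of
  all $F_\mu$ are stable states~\cite{Richard}. Slow control then
  coincides with ConEvs, and budget $w(G)$ suffices.

  For arbitrary networks, one cannot insist on stable intermediate
  states. Take variables $x_1,\dots,x_r$ which keep their values, and
  variables $y_1,\dots,y_r$ which keep their values if all $x_i$ are
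  equal and negate themselves otherwise. Here $w(G)=1$. With a budget
  below $r$, some $y_j$ is unfrozen in each phase, so all $x_i$ are
  equal in any stable state. Some $x_i$ is unfrozen too, so their
  common value cannot change under ConEvs. \qed
\end{remark}

\section{Short Sequences, Signs, and Continuous Dynamics}
\label{sec:ext}

\subsection{Short Sequences}
A budget somewhat above the threshold allows the number of controls
and the total number of variables used to be nearly optimal at the
same time.

\begin{theorem}\label{thm:short}
  Let $\tau=\tau(G)\geq1$, $w=w(G)$ and $k>2w$. Under slow control and
  any semantics, the sets in Theorem~\ref{thm:main}(2) can be replaced
  by $\lceil\tau/(k-2w)\rceil$ sets of size at most $k$, whose union
  has size at most $\tau+\tau w/(k-2w)$. Every sequence of budget $k$
  driving $\OR_G$ from $\omega$ to $\mathbf 0$ uses at least $\tau$
  variables and at least $\tau/k$ controls.
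\end{theorem}

\begin{proof}
  A cycle none of whose vertices is ever frozen stays at 1 in $\OR_G$.
  This proves the last statement.

  Let $q=k-2w$ and $\ell=\lceil\tau/q\rceil$. Take a minimum feedback
  vertex set $I$ and an ordering attaining $w$. Cut the ordering into
  $\ell$ consecutive segments $X_1,\dots,X_\ell$, each containing at
  most $q$ vertices of $I$. With $P_0=\emptyset$, put
  \[
    P_j=X_1\cup\dots\cup X_j,\qquad B_j=\partial(P_j,P_j),\qquad
    E_j=B_{j-1}\cup B_j\cup(I\cap X_j).
  \]
  We have $|B_j|\leq w$ and $B_0=B_\ell=\emptyset$. So $|E_j|\leq k$,
  and the union of the $E_j$ has size at most
  $\tau+(\ell-1)w\leq\tau+\tau w/q$.

  Reorder each segment: first $X_j\cap E_j$, then the acyclic set
  $X_j\setminus E_j$ in topological order. Let $D_i=E_j$ whenever
  $v_i\in X_j$. We check that this is a relay. Let $v_i\in X_j$ and
  $v\in S_i\setminus E_j$. If $v\in P_{j-1}$, then $v\notin B_{j-1}$
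  gives $N^-(v)\subseteq P_{j-1}\subseteq S_{i-1}$. If $v\in X_j$,
  then $v\notin B_j$ gives $N^-(v)\subseteq P_j$, and so all
  in-neighbours of $v$ precede it. This proves (R1). Condition (R2) is
  trivial inside a segment, and at the start of a segment it follows
  from $E_j\cap P_{j-1}\subseteq B_{j-1}\subseteq E_{j-1}$.

  A slow evolution under $(a|E_1,\dots,a|E_\ell)$ becomes a slow
  evolution under $(a|D_1,\dots,a|D_n)$ when closed walks inside the
  attractors are inserted. Lemma~\ref{lem:upper} concludes the
  proof. \qed
\end{proof}

For instance, any budget $k\geq3w(G)$ allows a sequence of at most
$\lceil3\tau(G)/k\rceil$ controls acting on at most $2\tau(G)$
variables in total.

\subsection{Signs}
Suppose that some arcs of $G$ are marked positive or negative. A
network on $G$ \emph{respects the signs} if $f_v$ is nondecreasing in
$u$ for each positive arc $u\to v$, and nonincreasing in $u$ for each
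negative one. As before, $f_v$ need not depend on all of $N^-(v)$. For
a state $y$, obtain $G_y$ by deleting the positive arcs $u\to v$ with
$y_u\neq y_v$ and the negative arcs $u\to v$ with $y_u=y_v$. Selecting
the arcs which agree with a state is a classical device in the study
of fixed points~\cite{Aracena}.

\begin{theorem}\label{thm:signs}
  Fix a semantics and a state $y$. Consider all networks on $G$ which
  respect the signs and have $y$ as a stable state. Under slow
  control, the least budget which suffices to drive all states to $y$
  in each of these networks is~$w(G_y)$.
\end{theorem}

\begin{proof}
  Let $F$ be such a network. If the arc $u\to v$ was deleted, changing
  $u$ from $y_u$ to $1-y_u$ can only move $f_v$ towards $y_v$. Hence
  $f_v(s)=y_v$ whenever $s$ agrees with $y$ on the in-neighbours of
  $v$ in $G_y$. For $A=\{y\}$, this is the only property of the graph
  used in the proof of Lemma~\ref{lem:upper}. So any relay of $G_y$
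  works.

  Conversely, let $f_v(s)=y_v$ if and only if $s$ agrees with $y$ on
  the in-neighbours of $v$ in $G_y$. This network respects the signs
  and fixes $y$. The change of variables $s\mapsto s\oplus y$ turns it
  into $\OR_{G_y}$, so Theorem~\ref{thm:main} gives the lower
  bound. \qed
\end{proof}

\subsection{Continuous Dynamics}
A \emph{production--degradation system} on $G$ has the form
\[
  \dot z_v=g_v(z)-\gamma_vz_v,\qquad z\in[0,\infty)^X,
\]
where $\gamma_v>0$, and $g_v$ is nonnegative, bounded, Lipschitz, and
depends only on the variables in $N^-(v)$. The box
$K=\prod_v[0,\sup g_v/\gamma_v]$ is forward invariant and contains
all equilibria. A control replaces some of the $g_v$ by nonnegative
constants for a chosen duration. After the last control of a finite
sequence, the system runs freely.

\begin{theorem}\label{thm:ode}
  Fix $\Delta>0$ and require every control to last at least $\Delta$.
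  \begin{enumerate}
  \item For every production--degradation system on $G$ and every
    asymptotically stable equilibrium $y$, there is a sequence of $n$
    controls of budget $w(G)$ under which all solutions starting in
    $K$ converge to~$y$.
  \item For some such system and equilibrium, no sequence of smaller
    budget has this property.
  \end{enumerate}
\end{theorem}

\begin{proof}
  \emph{(1)} Take a relay of width $w(G)$. In phase $i$, of duration
  $T_i$, replace $g_v$ by $g_v(y)=\gamma_vy_v$ for all $v\in D_i$. The
  box $K$ remains invariant. Let $B$ be its diameter and $\lambda$ a
  common Lipschitz constant of the $g_v$, both for the maximum norm.
  Let $\gamma=\min_v\gamma_v$ and $e=z-y$.

  Measure time from the start of phase $i$, and put
  $E(t)=\max_{u\in S_{i-1}}|e_u(t)|$, with $E=0$ when $i=1$. By (R1),
  every $v\in S_i$ satisfies $\dot e_v=-\gamma_ve_v+r_v(t)$ with
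  $|r_v(t)|\leq\lambda E(t)$. If $E(0)\leq\varepsilon_{i-1}$, then
  Gronwall's inequality gives
  $E(t)\leq\varepsilon_{i-1}\exp(\lambda t)$. Integrating the equation
  for $v_i$ then yields
  \[
    \max_{v\in S_i}|e_v(T_i)|\leq
    B\exp(-\gamma T_i)+\varepsilon_{i-1}\exp(\lambda T_i).
  \]
  Choose $\varepsilon_n>0$ so that all states within $\varepsilon_n$
  of $y$ converge to $y$ in the free system. For $i=n,\dots,1$, choose
  first $T_i\geq\Delta$ and then $\varepsilon_{i-1}>0$ so that each
  term on the right is at most $\varepsilon_i/2$. By induction on $i$,
  phase $n$ ends within $\varepsilon_n$ of~$y$.

  \medskip\noindent
  \emph{(2)} By rescaling time we may assume $\Delta=n+1$. Let
  $\theta=\exp(-n)/2$, and let $g:[0,\infty)\to[0,1]$ be a smooth
  function equal to 0 on $[0,\theta/2]$ and to 1 on $[\theta,\infty)$.
  The system
  \[
    \dot z_v=g\Big(\sum_{u\in N^-(v)}z_u\Big)-z_v
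  \]
  has the asymptotically stable equilibrium 0. Start from the
  indicator vector of $\omega$, and apply controls to the sets
  $C_1,\dots,C_\ell$. We regard the final free run as an unending
  phase $\ell$, with $C_\ell=\emptyset$. We claim that $z\geq1/2$ on
  $W_j$ at all times $t\geq n+1$ of phase~$j$.

  Suppose that $z\geq1/2$ on $W_{j-1}$ at time 0 of phase $j$. Under
  any control $\dot z_v\geq-z_v$, so a variable which is at least
  $1/2$ stays at least $\theta$ for the next $n$ time units. An
  unfrozen variable with an in-neighbour at least $\theta$ during a
  unit interval ends this interval at a value of at least
  $1-\exp(-1)>1/2$. Every vertex of $\Reach(W_{j-1},C_j)$ is reached
  by a walk of some length $d<n$. By induction on $d$, it is at least
  $1/2$ at time $d$, and hence at least $\theta$ at time $n$. Every
  vertex of $W_j$ is unfrozen and has an in-neighbour in $W_j$. By
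  uniqueness of solutions, $\dot z_v=1-z_v$ holds on $W_j$ from time
  $n$ until the end of the phase. This proves the claim.

  Convergence to 0 therefore forces $W_\ell=\emptyset$. By
  Lemma~\ref{lem:clearing}, the budget is at least $w(G)$. \qed
\end{proof}

The controlled sets in part (1) depend only on $G$. The durations
depend on the system, and we claim no polynomial bound on them.

\section{Control at Every Step}
\label{sec:clock}

We now turn to the setting of CoFaSe: the mode is synchronous, and a
new control may be applied at each step. The controller can then
intercept signals in transit, which may lower the threshold. We
determine by how much.

\subsection{CoFaSe and the Hunting Number}
To a sequence of sets $C_1,C_2,\dots$ associate
\[
  R_0=X,\qquad R_t=N^+(R_{t-1})\setminus C_t.
\]
Thus $R_t$ consists of the last vertices of the walks $x_0,\dots,x_t$
with $x_i\notin C_i$ for all $i\geq1$. The \emph{hunting number}
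$h(G)$ is the least $k$ for which sets of size at most $k$ can make
some $R_T$ empty~\cite{BM24}. A relay gives $R_i\cap S_i=\emptyset$ by
induction, so $h(G)\leq w(G)$. Passing to an induced subgraph does not
increase~$h$.

\begin{lemma}\label{lem:hunt}
  For every synchronous network on $G$ and each of its attractors,
  some sequence of budget $h(G)$, with one step per control, brings
  all states into this attractor. No evolution of $\OR_G$ under a
  sequence of smaller budget leads from $\omega$ to $\mathbf 0$ in the
  synchronous mode.
\end{lemma}

\begin{proof}
  Let $a$ be in the attractor, and take sets $C_t$ of size at most
  $h(G)$ with $R_T=\emptyset$. At step $t$ apply the control
  $F^t(a)|C_t$. By induction, the state after $t$ steps agrees with
  $F^t(a)$ outside $R_t$. After $T$ steps it equals $F^T(a)$.

  Conversely, $n$ steps with $C_t=\emptyset$ turn $R_0=X$ into
  $\omega$. A step of $\OR_G$ with frozen set $C$ sends a state $s$ to
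  a superset of $N^+(s)\setminus C$. So the frozen sets of any
  evolution from $\omega$ to $\mathbf 0$ then make $R_t$ empty. \qed
\end{proof}

\subsection{The Largest Gain from Timing}
We show that a small hunting number forces a small balanced separator.
A single set $R_t$ need not have a small boundary, since it may move
entirely in one step. We use unions of the $R_t$ over time windows
instead.

\begin{lemma}\label{lem:sep}
  Let $h(G)\leq k$ with $k\geq1$. Then $X$ has a partition $A,Y,B$
  with no arc from $A$ to $B$, such that
  \[
    |A|,|B|\leq(3n+1)/4
    \qquad\text{and}\qquad
    |Y|\leq2\sqrt{nk}+k.
  \]
\end{lemma}

\begin{proof}
  Take sets $C_t$ of size at most $k$ with $R_T=\emptyset$, and put
  $C_t=R_t=\emptyset$ for $t>T$. Let
  \[
    L=\Big\lceil\tfrac12\sqrt{n/k}\,\Big\rceil,\qquad
    r=\lceil n/4\rceil,\qquad
    U_t=R_t\cup\dots\cup R_{t+L-1}.
  \]
  Since $U_0=X$ and $U_t$ is eventually empty, there is a largest $t$
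  with $|U_t|\geq r$. Choose $A_0\subseteq U_t$ of size $r$, and put
  \[
    Y_0=C_{t+1}\cup\dots\cup C_{t+2L-1},\qquad
    A_{d+1}=A_d\cup\big(N^+(A_d)\setminus Y_0\big).
  \]
  A vertex of $A_L\setminus A_0$ ends a walk of some length $d$, with
  $1\leq d\leq L$, which starts in $A_0$ and then avoids $Y_0$. The
  walk starts in some $R_i$ with $t\leq i\leq t+L-1$. So it ends in
  $R_{i+d}$, where $t+1\leq i+d\leq t+2L-1$. Therefore
  \[
    A_L\setminus A_0\subseteq U_{t+1}\cup U_{t+L}.
  \]
  By the choice of $t$, this set has at most $2(r-1)<n/2$ elements.
  Hence $|A_{d+1}\setminus A_d|<n/(2L)$ for some $d<L$.

  Let $A=A_d$, $Y=N^+(A)\setminus A$ and $B=X\setminus(A\cup Y)$.
  There is no arc from $A$ to $B$. We have $|A|\leq3r-2\leq(3n+1)/4$
  and $|B|\leq n-r\leq3n/4$. Finally,
  $Y\subseteq Y_0\cup(A_{d+1}\setminus A_d)$, so
  $|Y|\leq(2L-1)k+n/(2L)\leq2\sqrt{nk}+k$. \qed
\end{proof}

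\begin{theorem}\label{thm:clock}
  For synchronous networks on an $n$-vertex digraph $G$ whose control
  may change at every step, the least budget which suffices to reach
  every attractor of every network is $h(G)$, and
  \[
    \frac{w(G)^2}{256\,n}\leq h(G)\leq w(G).
  \]
  For all $1\leq k\leq n$ there is an $n$-vertex digraph with
  $h(G)\leq k$ and $w(G)\geq\frac12\sqrt{nk}$.
\end{theorem}

\begin{proof}
  The first statement is Lemma~\ref{lem:hunt}, and $h(G)\leq w(G)$ was
  noted above.

  \paragraph{Lower bound.}
  If $h(G)=0$, then $G$ is acyclic and $w(G)=0$. Fix $k\geq1$. We show
  by induction on $n$ that $h(G)\leq k$ implies $w(G)\leq16\sqrt{nk}$.
  For $n\leq256k$ this follows from $w(G)\leq n$.

  Let $n>256k$, and take $A,Y,B$ from Lemma~\ref{lem:sep}. List $Y$
  first, then $B$ in an optimal order for $G[B]$, then $A$ in an
  optimal order for $G[A]$. As there is no arc from $A$ to $B$, this
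  ordering gives
  \[
    w(G)\leq|Y|+\max\{w(G[A]),w(G[B])\},
  \]
  where the empty digraph has width 0. Since $n>256k$, we have
  $|A|,|B|\leq0.751n$ and $k\leq\sqrt{nk}/16$. By induction,
  \[
    w(G)\leq\Big(2+\tfrac1{16}+16\sqrt{0.751}\Big)\sqrt{nk}
    \leq16\sqrt{nk}.
  \]

  \paragraph{Construction.}
  We spread the interventions over time by replacing vertices with
  paths. This device is due to Ben-Ameur and Maddaloni~\cite{BM25};
  see also~\cite{SS}. Let $L=\lfloor\sqrt{n/k}\rfloor$ and $p=kL$, so
  that $pL\leq n$ and $p\geq\frac12\sqrt{nk}$. Take $p$ disjoint
  paths, each with $L$ vertices at levels $1,\dots,L$. Add an arc from
  the last vertex of every path to the first vertex of every path,
  itself included. Add isolated vertices to reach a total of~$n$.

  Along a walk, time minus level is constant modulo $L$. This divides
  the walks into $L$ classes, which we eliminate in turn. Wait for a
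  step at which the chosen class is at level 1. In the $i$-th of the
  $L$ steps starting with this one, let $C_t$ consist of the level-$i$
  vertices of the paths numbered $(i-1)k+1,\dots,ik$. A walk of this
  class stays on one path during these steps, so it is hit. Hence
  $h(G)\leq k$.

  Now take any ordering, and let $i$ be the first index for which
  $S_i$ meets all $p$ paths. Some path is disjoint from $S_{i-1}$; let
  $u$ be its last vertex. On each path consider the vertex of $S_i$ of
  lowest level. Either its predecessor on the path lies outside $S_i$,
  or it is at level 1 and has the in-neighbour $u\notin S_{i-1}$. Thus
  $c(S_{i-1},S_i)\geq p$, and so $w(G)\geq p$. \qed
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

\subsection{What Sequencing Saves}
For stable target states, and in the worst case over the networks on
$G$, the necessary and sufficient budgets are as follows.
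\begin{center}
  \begin{tabular}{l@{\qquad}l}
    \hline
    Kind of control & Budget\\
    \hline
    One control & $\tau(G)$\\
    Slow sequence, any semantics & $w(G)\in\{\dpw(G),\dpw(G)+1\}$\\
    Control at every step, synchronous & $h(G)\geq w(G)^2/(256n)$\\
    \hline
  \end{tabular}
\end{center}
Sequencing does not reduce the total number of variables which must be
acted upon in the worst case. It reduces the number acted upon at
once. In both sequential regimes, a family of graphs can be controlled
with budget $o(n)$ if and only if its directed pathwidth is $o(n)$.

Directed pathwidth is at most the pathwidth of the underlying
undirected graph. The latter is $O(\sqrt n)$ for planar graphs and
$O(t\log n)$ for graphs of treewidth $t\geq1$~\cite{Bodlaender}, which
gives the bounds quoted in the introduction.

The saving requires that the controls follow each other without a
pause. In attractor-based temporary control~\cite{SuPang}, the network
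relaxes freely between interventions. If $G$ is strongly connected and
has an arc, then $\Lambda(W,\emptyset)=X$ for every nonempty $W$. By
Lemma~\ref{lem:persist}, a slow sequence which alternates with the
empty control therefore still needs budget $\tau(G)$ for $\OR_G$.

\subsection{Complexity}
Deciding sequential controllability of a given network is
PSPACE-complete~\cite{AFFGI}. By Theorem~\ref{thm:main}, deciding
whether budget $k$ suffices for the slow control of \emph{all}
networks on $G$ is NP-complete. An ordering is a certificate. For
hardness, note that on a symmetric digraph with all loops, $w$ is the
vertex separation number plus one. This number equals the
pathwidth~\cite{Kinnersley}, which is NP-hard to compute~\cite{ACP}.
With control at every step, the same question is PSPACE-complete
already for $k=1$. This follows from Lemma~\ref{lem:hunt} and the
PSPACE-completeness of deciding $h(G)\leq1$~\cite{BM26}.

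Nearly optimal relays can be found without looking at the state space.
For fixed $k$, an ordering witnessing $\dpw(G)\leq k$ can be computed
in polynomial time~\cite{Tamaki}, and its canonical relay has width at
most $k+1$. In general, directed pathwidth can be approximated within
a factor $O(\log^{3/2}n)$ in polynomial time~\cite{KKK}.

\subsection{Limits and Open Questions}
Our lower bounds concern the worst network on a graph, and a
particular network may need far fewer interventions. Slow control
towards synchronous limit cycles is not covered by
Theorem~\ref{thm:main}. We also leave open the structural threshold
under ConEvs for networks which may oscillate. By
Remark~\ref{rem:conevs}, it is not bounded by any function of $w(G)$.
Finally, it would be useful to know for which continuous systems the
durations in Theorem~\ref{thm:ode} can be kept polynomial.

\end{document}
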